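\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\bE{\overline{\mathbb E}}
\def\e{{\mathbf e}}
\def\R{{\mathbb R}}
\def\mk{{\mathcal{MK}}}
\def\G{{\mathcal G}}
\def\W{{\mathcal W}}
\def\bW{{\mathbf W}}
\def\D{{\mathrm D}}
\def\sy{{\mathsf y}}
\def\sv{{\mathsf v}}
\def\sO{{\mathsf O}}
\def\tr{\operatorname{tr}}
\def\<{\langle}
\def\>{\rangle}

\begin{document}

\title{A divergent continued fraction for Wishart and Kummer random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The matrix Hamza--Vallois property of Ko{\l}odziejek and Piliszek suggests writing a Kummer random matrix as a continued fraction with independent Wishart numerators, where $y$ divided by $\e+x$ means $(\e+x)^{-1/2}y(\e+x)^{-1/2}$. We ask whether this fraction converges. It always converges in law. It converges almost surely if the size $r$ of the matrices is $1$, or if the Wishart scale parameter $c\e$ is large. Our main result is that it can diverge for every $r\geq2$. If the shape parameter of the even numerators exceeds that of the odd ones by slightly less than $(r-1)/2$, and $c$ is small enough, then the fraction diverges almost surely, and no measurable function of the numerators can serve as its value.
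\end{abstract}

\maketitle

\section{Introduction}

In 1953 Dyson, studying a disordered chain of oscillators, met a continued fraction with independent Gamma numerators and found its law explicitly, \cite{Dy}. It is a case of what is now called the Kummer distribution. Thirty years later Letac and Seshadri characterized the GIG distribution by another continued fraction with Gamma entries, \cite{LS}, and Bernadac carried their result over to symmetric cones, \cite{Be}. Further explicit examples can be found in \cite{LP}. In such examples an identity in law gives a stationary distribution of a random recursion, and the almost sure convergence of the fraction turns it into a representation.

For the Kummer distribution such an identity is supplied by the Hamza--Vallois (HV) property, \cite{HV}. Ko{\l}odziejek and Piliszek extended this property to $r\times r$ positive definite matrices. In the notation of Section \ref{sec2} their result reads as follows.

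\begin{theorem}[{\cite[Theorem 3.2]{KP}}]\label{thKP}
Let $a>(r-1)/2$, $a+b>(r-1)/2$ and $c>0$. If $X\sim\mk(a,b,c\e)$ and $Y\sim\W(a+b,c\e)$ are independent, then
$$U=\P\big((\e+X)^{-1/2}\big)Y\quad\text{and}\quad V=\P\big((\e+U)^{1/2}\big)X$$
are independent, with laws $\mk(a+b,-b,c\e)$ and $\W(a,c\e)$.
\end{theorem}

Write $\frac{y}{\e+x}$ for the quotient $(\e+x)^{-1/2}y(\e+x)^{-1/2}$ used in this theorem. Then $X=\frac{V}{\e+U}$ and $U=\frac{Y}{\e+X}$, so one expects that $\mk(a,b,c\e)$ is the law of
\begin{equation}\label{cf}
\cfrac{Z_1}{\e+\cfrac{Z_2}{\e+\cfrac{Z_3}{\e+\cdots}}}\ ,\qquad Z_{2j-1}\sim\W(a,c\e),\quad Z_{2j}\sim\W(a+b,c\e),
\end{equation}
with independent numerators. Does \eqref{cf} converge?

We have not found this question in the literature. Later work around the HV property concerns characterizations, Yang--Baxter maps and free probability, see \cite{KW,Sw,LPW}. The work on invariant matrix perpetuities in \cite{KS} concerns spectral distributions and tails. Closest to our question are \cite{Be} and the paper of Hassairi \cite{Ha}, which defines continued fractions on symmetric cones through division algorithms and gives a convergence criterion.

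We show that the answer depends on the parameters. The convergents of \eqref{cf} always tend to $\mk(a,b,c\e)$ in total variation. They converge almost surely if $r=1$ or if $c\geq\frac8{27}r\sqrt{a(a+b)}$. However, for every $r\geq2$ and $a>(r-1)/2$, they diverge almost surely if $b$ is slightly smaller than $(r-1)/2$ and $c$ is small enough. The divergence is caused by the choice of the quotient. With $y^{1/2}(\e+x)^{-1}y^{1/2}$ in its place, each convergent keeps its law, and the fraction always converges.

The proof shows that the recursion behind \eqref{cf} has a positive Lyapunov exponent. The mechanism is related to shear-induced chaos, \cite{LY}. Studying two nearby trajectories through small moments of the linearized motion is an idea from stochastic flows, \cite{BS}. A positive exponent alone does not prevent trajectories from merging, \cite{SV}, so we prove positivity for every invariant law of the tangent direction.

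Section \ref{sec2} collects facts on the two distributions. In Section \ref{sec3} we prove the convergence results and a criterion for divergence. Section \ref{sec4} contains the analysis of the linearized recursion. It is applied in Section \ref{sec5} to prove the main result, Theorem \ref{main}. Open questions are listed in Section \ref{sec6}.

\section{The Wishart and matrix Kummer distributions}\label{sec2}

Let $\Omega_+$ be the cone of real symmetric positive definite $r\times r$ matrices. We write $\e$ for the identity matrix of any size, $\P(y)x=yxy$, $|\cdot|$ for the Euclidean (Hilbert--Schmidt) norm and $\|\cdot\|$ for the operator norm. For $a>(r-1)/2$ and $\Sigma\in\Omega_+$, the laws $\W(a,\Sigma)$ and $\mk(a,b,\Sigma)$ have densities on $\Omega_+$ proportional to
$$(\det x)^{a-\frac{r+1}2}e^{-\tr\Sigma x}\quad\text{and}\quad(\det x)^{a-\frac{r+1}2}\det(\e+x)^{-a-b}e^{-\tr\Sigma x}.$$
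The Gamma law with shape $a$ and rate $1$ is denoted by $\G(a)$. The parameters $a,b,c$ are always as in Theorem \ref{thKP}. Put
$$k=r-1,\qquad\kappa=k/2-b.$$

For $r\geq2$, each $Q\in\Omega_+$ has a unique decomposition
\begin{equation}\label{block}
Q=\sigma^2\binom1\zeta\binom1\zeta^{\!\top}+(0\oplus\hat Q),
\end{equation}
where $\sigma>0$, $\zeta\in\R^k$ and $\hat Q$ is positive definite of size $k$. We need the following standard facts, see \cite[Section 3.2]{Mu}. In both cases $\sigma$ and $\hat Q$ are independent, and given them $\zeta$ is centered Gaussian.
\begin{itemize}
\item If $Q\sim\W(a,\e)$, then $\sigma^2\sim\G(a)$, $\hat Q\sim\W(a-\frac12,\e)$, and $\zeta$ has conditional covariance $\e/(2\sigma^2)$.
\item If $Q^{-1}\sim\W(a+b,\e)$, then $\sigma^{-2}\sim\G(a-\kappa)$, $\hat Q^{-1}\sim\W(a+b,\e)$, and $\zeta$ has conditional covariance $\hat Q/2$.
\end{itemize}

For small $\kappa>0$ and small $c$, a Kummer matrix typically has exactly one large eigenvalue.

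\begin{lemma}\label{eig}
Let $r\geq2$ and fix $a$ and $\kappa\in(0,1/4]$. For $c\le1$, let $\lambda_1>\dots>\lambda_r$ be the eigenvalues of $X\sim\mk(a,b,c\e)$. Put $z=1/(1+\lambda_1)$ and $w=(1+c/z)(1+\lambda_2)^{1/2}$. Then the following hold, with positive constants independent of $c$.
\begin{enumerate}
\item[(i)] The density of $z$ is at most $C_\kappa c^\kappa z^{-1-\kappa}$. On $[c,1/3]$ it is at least $\delta_\kappa c^\kappa z^{-1-\kappa}$.
\item[(ii)] $\E w^{1/2}=O(1)$, and $\E z^{\vartheta/2}w^{1/2}=O(c^\kappa)$ for every $\vartheta>2\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
The unnormalized density of the eigenvalues is
$$\prod_i\lambda_i^{a-k/2-1}(1+\lambda_i)^{-a-b}e^{-c\lambda_i}\prod_{i<j}(\lambda_i-\lambda_j).$$
It is at most $(1+\lambda_1)^{\kappa-1}e^{-c\lambda_1}\varrho$, where
$$\varrho=\prod_{i\geq2}\lambda_i^{a-k/2-1}(1+\lambda_i)^{-a-b}\prod_{2\le i<j}(\lambda_i-\lambda_j).$$
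On $\{\lambda_1\geq2,\ \lambda_2\le1\}$ the reverse inequality holds up to a constant. Using $\lambda_i-\lambda_j\le\lambda_i$, we bound $\varrho$ by a product of functions that are integrable at $0$ and are $O(\lambda_i^{\kappa-2})$ at infinity. So $(1+\lambda_2)^{1/4}\varrho$ is integrable, and the total mass is of order $c^{-\kappa}$. Both claims follow by integration.
\end{proof}

\section{HV continued fraction for positive definite matrices}\label{sec3}

For $y\in\Omega_+$ and positive semidefinite $x$, let
$$F_y(x)=\P\big((\e+x)^{-1/2}\big)y,\qquad\tilde F_y(x)=\P(y^{1/2})(\e+x)^{-1}.$$
The convergents of \eqref{cf} are $K_n=F_{Z_1}\circ\dots\circ F_{Z_n}(0)$. Define $\tilde K_n$ in the same way from $\tilde F$.

\begin{proposition}\label{law}
Uniformly in $x$, the law of $F_{Z_1}\circ\dots\circ F_{Z_n}(x)$ tends to $\mk(a,b,c\e)$ in total variation. Moreover, $\tilde K_n$ has the same law as $K_n$ and converges almost surely. In particular, $K_n$ converges almost surely if $r=1$.
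\end{proposition}

\begin{proof}
We have $\|F_{Z_2}(x)\|\le\|Z_2\|$ and $F_{Z_1}(x)\sim\W(a,c(\e+x))$. Hence the Markov kernel $x\mapsto F_{Z_1}\circ F_{Z_2}(x)$ satisfies Doeblin's condition. It preserves $\mk(a,b,c\e)$ by Theorem \ref{thKP}, which gives the first claim.

If $X$ and $Z$ are independent and orthogonally invariant, then $F_Z(X)$ and $\tilde F_Z(X)$ are orthogonally invariant and have the same eigenvalues. By induction, $K_n$ and $\tilde K_n$ have the same law. Since $\tilde F_y$ reverses the order, $\tilde K_{2n}$ increases, $\tilde K_{2n+1}$ decreases and $\tilde K_{2n}\le\tilde K_{2n+1}$. The two limits are ordered and have the same law, so they coincide.
\end{proof}

For positive definite $Q$ and $s$, put $M_Q(s)=(sQs)^{1/2}$. The inverse map is
$$t\mapsto Q^{-1/2}(Q^{1/2}t^2Q^{1/2})^{1/2}Q^{-1/2}.$$
The Araki--Yamagami inequality \cite{AY} states that $|(A^\top A)^{1/2}-(B^\top B)^{1/2}|\le\sqrt2\,|A-B|$. Applied to $M_Q$ and to its inverse, it gives
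\begin{equation}\label{lip}
\frac1{\sqrt{2\|Q\|}\,\|Q^{-1}\|}\le\frac{|M_Q(s)-M_Q(\tilde s)|}{|s-\tilde s|}\le\sqrt{2\|Q\|}.
\end{equation}
Recall also that for a monotone scalar function $\varphi$, the ratio $|\varphi(s)-\varphi(\tilde s)|/|s-\tilde s|$ lies between the extreme values of $|\varphi'|$ on an interval containing both spectra.

\begin{proposition}\label{conv}
If $c\geq\frac8{27}r\sqrt{a(a+b)}$, then $K_n$ converges almost surely.
\end{proposition}

\begin{proof}
In the variable $(\e+x)^{-1/2}$, the map $F_y$ becomes $\varphi\circ M_y$ with $\varphi(t)=(1+t^2)^{-1/2}$. Since $|\varphi'|^2\le4/27$,
$$|(\e+K_{n+1})^{-1/2}-(\e+K_n)^{-1/2}|^2\le r\prod_{j\le n}\tfrac8{27}\|Z_j\|.$$
As $\E\log(\|Z_1\|\|Z_2\|)<\log(\E\tr Z_1\,\E\tr Z_2)=\log(r^2a(a+b)/c^2)$, the product decays exponentially almost surely. Finally, $\|K_n\|\le\|Z_1\|$.
\end{proof}

We say that \eqref{cf} \emph{has a value} if there are positive semidefinite random matrices $X_0,X_1,\dots$ such that $X_n$ is a measurable function of $(Z_j)_{j>n}$ and $X_{n-1}=F_{Z_n}(X_n)$ almost surely.

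Each $F_y$ is continuous and injective, and the convergents of each tail of \eqref{cf} are bounded. So a subsequence of $K_n$ converges if and only if the corresponding subsequence for any given tail does. This has two consequences. If $K_n$ converges in probability, then \eqref{cf} has a value. Also, $\Pr(K_n\text{ converges})\in\{0,1\}$ by Kolmogorov's law.

From now on $c\le1$. Let $Y\sim\W(a+b,\e)$ and $V\sim\W(a,\e)$ be independent. In the variable $s=(\e+x)^{1/2}$, the map $F_{V/c}\circ F_{Y/c}$ becomes
\begin{equation}\label{G}
G=f\circ M_V\circ f_c\circ M_{Y^{-1}},\qquad f_c(t)=\frac t{\sqrt{1+ct^2}},\quad f(t)=\sqrt{1+t^2}.
\end{equation}
It preserves the law $\pi$ of $(\e+X)^{1/2}$, where $X\sim\mk(a,b,c\e)$. We call one application of $G$ a \emph{step}, and write $G_n$ for the composition of $n$ independent steps. Put
$$W=2+\|Y\|+\|Y^{-1}\|+\|V\|+\|V^{-1}\|,$$
and let $\bW_n$ be the product of the values of $W$ in the first $n$ steps. By \eqref{lip}, for $s,\tilde s\geq\e$,
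\begin{equation}\label{lipG}
\left|\log\frac{|G(s)-G(\tilde s)|}{|s-\tilde s|}\right|\le C\log(W\|s\|\|\tilde s\|).
\end{equation}

Consider pairs $(s,u)$, where $u\neq0$ is a symmetric matrix taken up to a positive factor. We call a law $\nu$ on such pairs \emph{invariant} if its first marginal is $\pi$ and it is stationary for the Markov chain $(s,u)\mapsto(G(s),\D G(s)u)$. Invariant laws exist, because the set of directions is compact. Put
$$\gamma(\nu)=\int\E\log\frac{|\D G(s)u|}{|u|}\,d\nu.$$

\begin{lemma}\label{crit}
If \eqref{cf} has a value, then $\gamma(\nu)\le0$ for some invariant $\nu$.
\end{lemma}

\begin{proof}
By Proposition \ref{law}, $X_{2n}\sim\mk(a,b,c\e)$. So the conditional law of $X_0$ given $Z_1,\dots,Z_{2n}$ is the image of $\mk(a,b,c\e)$ under $F_{Z_1}\circ\dots\circ F_{Z_{2n}}$. By martingale convergence, $\E|X_0-\E(X_0\mid Z_1,\dots,Z_{2n})|\to0$. Hence the difference of two independent samples from this conditional law tends to $0$ in probability. Reversing the order of the steps, we get $s_n-\tilde s_n\to0$ in probability, where $s_n=G_n(s_0)$, $\tilde s_n=G_n(\tilde s_0)$, and $s_0,\tilde s_0\sim\pi$ are independent of each other and of $G_n$.

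Let $\nu$ be a limit point of the Ces\`aro means of the laws of $(s_n,(s_n-\tilde s_n)/|s_n-\tilde s_n|)$. It is invariant, because $G$ is $C^1$ with invertible differential. Both chains are stationary, so by \eqref{lipG} the increments of $\log|s_n-\tilde s_n|$ are uniformly integrable. Therefore, along a subsequence,
$$\gamma(\nu)=\lim\frac1n\big(\E\log|s_n-\tilde s_n|-\E\log|s_0-\tilde s_0|\big).$$
The first expectation is bounded above. The second is finite, since the Kummer density belongs to $L^{1+\delta}$ for some $\delta>0$.
\end{proof}

\section{Linearized equations}\label{sec4}

In this section $r\geq2$ and $a$ are fixed, and $0\le\kappa\le1/4$. The positive constants $C,\delta$ may change from line to line. They do not depend on $c$, $\nu$ or the initial state, and they depend on $\kappa$ or on a running time $n$ only if a subscript says so. Note that $\E W^\delta\le C$. A term $O(c^\kappa)$ refers to $c\to0$ with all else fixed, uniformly in invariant $\nu$.

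The plan is as follows. When $s$ has one large eigenvalue, a perturbation of its top eigenvector is almost preserved by $G$. It changes appreciably only when the other components of the perturbation are large. We measure these by a quantity $R$. The errors of this description will be $O(c^\kappa)$, while a weighted moment of $R$ will be much larger than $c^\kappa$ (Proposition \ref{shear}). Proposition \ref{mom} controls this moment by the probability of a set of states from which, as we show in Section \ref{sec5}, perturbations grow.

Given $(s,u)$ with $s\geq\e$, let $\varepsilon=1/\|s\|$ and choose an orthonormal basis in which
$$s=\varepsilon^{-1}\oplus x,\qquad\varepsilon u=\begin{pmatrix}d&\omega^\top\\ \omega&\beta\end{pmatrix}.$$
From now on $x\geq\e$ is a $k\times k$ matrix. Put $\alpha=\varepsilon d$ and
\begin{gather*}
\rho=\|x\||\alpha|+|\beta|,\qquad|u|_*=|\omega|+\rho,\qquad\theta=c/\varepsilon^2,\qquad w=(1+\theta)\|x\|,\\
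A=\|x\||\alpha|/|u|_*,\qquad B=|\beta|/|u|_*,\qquad R=A+B\le1.
\end{gather*}
The top eigenvalue of $s$ is almost surely simple, and then these quantities do not depend on the basis. Under $\pi$, $\varepsilon^2$ and $w$ are the variables $z$ and $w$ of Lemma \ref{eig}. Since $|\log(|u|_*/|u|)|\le C\log(2\|s\|)$, we may compute $\gamma(\nu)$ with $|\cdot|_*$ in place of $|\cdot|$. A subscript $n$ denotes the value after $n$ steps. The initial vector is always normalized by $|u|_*=1$.

We define the \emph{reduced chain} by replacing the factors of \eqref{G} with the following maps of $(\varepsilon,x,\omega,\alpha,\beta)$, where $\sigma,\zeta,\hat Q$ come from \eqref{block}:
\begin{equation}\label{red}
\begin{aligned}
M_Q&:\ \big(\varepsilon/\sigma,\ M_{\hat Q}(x),\ \omega+(\beta-\alpha x)\zeta,\ \alpha/\sigma,\ \D M_{\hat Q}(x)\beta/\sigma\big),\\
f_c&:\ \big(J^{1/2}\varepsilon,\ x,\ \omega,\ J^{-1/2}\alpha,\ J^{1/2}\beta\big),\qquad J=1+c/\varepsilon^2,\\
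f&:\ \big(\varepsilon,\ f(x),\ \omega,\ \alpha,\ \D f(x)\beta\big).
\end{aligned}
\end{equation}
Expectation for the reduced chain is denoted by $\bE$. We couple the two chains by reading each new matrix $Q$ in the current basis of the true chain. By orthogonal invariance, this does not change the law of the noise.

\begin{lemma}\label{approx}
\leavevmode
\begin{enumerate}
\item[(i)] Let $T=w\bW_n$ and suppose that $\varepsilon T^{C_n}\le1$. In suitable bases, the values of $(\varepsilon_n/\varepsilon,x_n,\omega_n,\alpha_n,\beta_n)$ for the two chains differ by at most $\varepsilon T^{C_n}$. With errors of the same order, the true maps $M_Q$, $f_c$, $f$ send $d$ to $d+\<\zeta,\omega\>$, $d/J$, $d$, respectively.
\item[(ii)] There is $t\in(0,1/4]$ with the following property. Let $\phi$ be $\log|u|_*$, $R^pw^{t'}$ or $B^pw^{t'}$, where $0<p\le1$ and $0\le t'\le t$. Then, for some $\vartheta=\vartheta(n,p)>0$,
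$$|\E\phi_n-\bE\phi_n|\le C_{n,p}\,\varepsilon^\vartheta w^{1/2}.$$
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In this proof $O(\cdot)$ hides powers of $T$. We have
$$\varepsilon^2sQs=\sigma^2\binom1{\varepsilon x\zeta}\binom1{\varepsilon x\zeta}^{\!\top}+\varepsilon^2(0\oplus x\hat Qx).$$
At $\varepsilon=0$ the eigenvalue $\sigma^2$ is simple. Write $[\omega]=\left(\begin{smallmatrix}0&-\omega^\top\\ \omega&0\end{smallmatrix}\right)$. Analytic perturbation theory gives $M_Q(s)=\sO(\varepsilon'^{-1}\oplus x')\sO^\top$, where $\sO$ is orthogonal and
$$\varepsilon'=\varepsilon(\sigma^{-1}+\varepsilon^2E_1),\qquad x'=M_{\hat Q}(x)+\varepsilon E_2,\qquad\sO=\e+[\varepsilon x\zeta]+\varepsilon^2E_3.$$
The $E_i$ are analytic in $(\varepsilon,x,Q)$. By Cauchy's estimates on a complex neighborhood of radius $T^{-C}$, they and their first derivatives are $O(1)$.

The vector $u$ is the velocity at $\tau=0$ of the curve $e^{\tau[\tilde\omega]}(\varepsilon_\tau^{-1}\oplus x_\tau)e^{-\tau[\tilde\omega]}$, where
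$$\tilde\omega=(\e-\varepsilon x)^{-1}\omega,\qquad\dot\varepsilon=-\alpha,\qquad\dot x=\beta/\varepsilon.$$
In the moving basis, $Q$ becomes $e^{-\tau[\tilde\omega]}Qe^{\tau[\tilde\omega]}$. Thus $\dot Q=O(1)$ and $\dot\sigma/\sigma=\<\zeta,\tilde\omega\>$. The derivative of $\varepsilon E_i$ along the curve is $O(1)$, and that of $\varepsilon^2E_i$ is $O(\varepsilon)$. Hence
$$d'=-\dot\varepsilon'/\varepsilon'=d+\<\zeta,\omega\>+O(\varepsilon),\qquad\varepsilon'\dot x'=\D M_{\hat Q}(x)\beta/\sigma+O(\varepsilon).$$
The angular velocity of the new basis is
$$\sO^\top[\tilde\omega]\sO+\sO^\top\dot\sO=[\omega+(\beta-\alpha x)\zeta]+O(\varepsilon).$$
This proves the claim for $M_Q$. The maps $f_c$ and $f$ act on the two blocks separately and preserve $\tilde\omega$, so for them the claim follows directly, using $c=\theta\varepsilon^2$. Finally, we compose $4n$ maps whose local Lipschitz constants are $O(1)$.

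(ii) By the min--max principle, $\|x_n\|\le\|x\|\bW_n^C$ in both chains. The map $f_c$ ensures that $\theta_n\le\bW_n$. So $w_n\le w\bW_n^C$. By \eqref{lip} and \eqref{lipG}, $|\log|u_n|_*|$ is at most $C_n\log T$ in the reduced chain and at most $C_n\log(T/\varepsilon)$ in the true one. When (i) does not apply, $1/\varepsilon\le T^{C_n}$. In all cases the two values of $\phi_n$ therefore differ by at most
$$C_n\min(1,\varepsilon^pT^{C_n})\,(w\bW_n^C)^t.$$
Choose $t\le1/4$ with $\E W^{2Ct}$ bounded, and use $\min(1,y)\le y^{\vartheta/p}$ with $\vartheta$ small.
\end{proof}

We fix this $t$. Two consequences will be used repeatedly, each time for finitely many $n$.

\smallskip\noindent
(P1) If $\kappa>0$ is small, the error in Lemma \ref{approx}(ii) has $\pi$-mean $O(c^\kappa)$, by Lemma \ref{eig}. In particular, $\nu(\phi)=\nu(\bE\phi_n)+O(c^\kappa)$ for $\phi=R^pw^{t'}$ and $\phi=B^pw^{t'}$.

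\smallskip\noindent
(P2) The law of the noise of $n$ steps is continuous in $\kappa$ in total variation. Suppose that a family of functions of this noise is bounded in $L^2$, uniformly in $\kappa$. Then a bound for their expectations at $\kappa=0$ holds for all small $\kappa$, with an arbitrarily small loss.

\smallskip
We now solve the reduced equations. In the $j$th step, let $\sy_j=1/(Y^{-1})_{11}\sim\G(a-\kappa)$ and $\sv_j=V_{11}\sim\G(a)$. Write $x_n=g_n(x)$. The random maps $g_n$ are built from the matrices $\hat Q$, so they are independent of all $\sy_j,\sv_j$. Put
$$S_n=\sum_{j=1}^n\log\frac{\sy_j}{\sv_j},\qquad I_n=1+\sum_{j=1}^n\frac{e^{-S_j}}{\sv_j},\qquad H_n=\frac{S_n-\log I_n}2.$$
By \eqref{red}, $\varepsilon_j^2=(\sy_j\varepsilon_{j-1}^2+c)/\sv_j$. Hence $\theta_j\le\sv_j$ for $j\geq1$, and
\begin{equation}\label{ab}
\alpha_n=e^{S_n/2}J_n^{-1/2}\alpha,\qquad\beta_n=e^{S_n/2}J_n^{1/2}\,\D g_n(x)\beta,
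\end{equation}
where $1\le J_n=1+\theta(I_n-1)\le(1+\theta)I_n$.

For $\kappa=0$ the walk $S_n$ is centered and has finite variance, and $\log I_n+\min_{0\le j\le n}S_j$ is $O(\log n)$ in $L^1$. Doob's inequality and Donsker's theorem give, for large $n$,
\begin{equation}\label{walk}
\E\log I_n\le C\sqrt n,\qquad\Pr(H_n\geq\sqrt n)\geq\delta\qquad(\kappa=0).
\end{equation}

\begin{lemma}\label{basic}
Let $T_n=(1+\theta)\bW_n$. The reduced chain has the following properties.
\begin{enumerate}
\item[(i)] The ratios $\|x_n\|/\|x\|$ and $|\D g_n(x)\xi|/|\xi|$ lie in $[\bW_n^{-C},\bW_n^C]$. The numbers $\rho_n/\rho$ and $|u_n|_*$ lie in $[T_n^{-C},T_n^C]$. Also, $\big||u_n|_*-1\big|\le RT_n^C$.
\item[(ii)] $\bE\|x_n\|\le C(1+\mu^n\|x\|)$ for some $\mu<1$.
\item[(iii)] For $n\geq2$ we have $|\omega_n|\geq w^{-C}/\Xi_n$, where $\Xi_n\geq1$ and $\bE\,\Xi_n^\delta\le C$.
\end{enumerate}
\end{lemma}

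\begin{proof}
(i) This follows from \eqref{lip} and \eqref{red}. We use that $x\geq\e$, that $\theta_j\le\sv_j$, that $|\beta-\alpha x|\le C\rho$, and that $f$ is applied only to matrices which are at least $W^{-C}\e$.

(ii) Let $\mathcal V(x)=\sum_i|xe_i|$, where $(e_i)$ is the standard basis. By orthogonal invariance, $|M_{\hat Q}(x)e_i|^2$ has the law of $|xe_i|^2\hat Q_{11}$. Moreover, $|f(x)e_i|\le1+|xe_i|$. Therefore
\begin{equation}\label{drift}
\bE\mathcal V(x_1)\le k+\mu\mathcal V(x),\qquad\mu=\max_{0\le\kappa\le1/4}\frac{\Gamma(a)\,\Gamma(a-\kappa)}{\Gamma(a-\frac12)\,\Gamma(a-\kappa+\frac12)}.
\end{equation}
We have $\mu<1$, because $\Gamma(y+\frac12)/\Gamma(y)$ is strictly increasing.

(iii) Let $\Theta_1,\Theta_2,\Theta_3$ be the values of $\beta-\alpha x$ just before the first three maps of type $M_Q$. Suppose first that $\Theta_1=0$. The map $M_{\hat Q}$ is homogeneous of degree one, and $\D f(x)x=f(x)-f(x)^{-1}$. With $x'$ the value of $x$ after the first map, we get
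\begin{align*}
\Theta_2&=\alpha\,\sy_1^{1/2}\big(J_1^{1/2}-J_1^{-1/2}\big)x',\\
\Theta_3&=\alpha(\sy_1/\sv_1)^{1/2}\Big(\big(J_1^{1/2}-J_1^{-1/2}\big)x_1-J_1^{1/2}x_1^{-1}\Big).
\end{align*}
Hence $|\alpha|\le(w\bW_1)^C(|\Theta_2|+|\Theta_3|)$. By linearity in $(\alpha,\beta)$, in general $\rho\le(w\bW_1)^C\sum_i|\Theta_i|$.

Condition on all the variables $\sigma$ and $\hat Q$. Then $\omega_n$ is Gaussian with mean $\omega$ and covariance at least $\sum_i\Theta_i^2/(2\bW_2)$. A Gaussian vector $\mathcal N$ with mean $m$ and covariance $\Sigma$ satisfies $\E|\mathcal N|^{-1/2}\le C(|m|+\|\Sigma\|^{1/2})^{-1/2}$, as one sees by projecting onto a line. So the conditional mean of $|\omega_n|^{-1/2}$ is at most $(w\bW_2)^C$. Take $\Xi_n=\max(1,w^{-2C}/|\omega_n|)$ and apply Jensen's inequality.
\end{proof}

The next lemma shows that the growth of $\D g_n$ hardly depends on the initial direction.

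\begin{lemma}\label{osc}
Let $\kappa=0$ and $h_n(x,\xi)=\bE\log(|\D g_n(x)\xi|/|\xi|)$. There is $\gamma_*\in\R$ such that, for all $x\geq\e$ and $\xi\neq0$,
$$|h_n(x,\xi)-n\gamma_*|\le C\big(1+\min(n,\log\|x\|)\big).$$
\end{lemma}

\begin{proof}
Let $\mathcal C=\{(x,\xi):x\geq\e,\ \mathcal V(x)\le4k/(1-\mu),\ |\xi|=1\}$. Let $D_n$ be the largest oscillation of $h_j$ on $\mathcal C$ for $j\le n$. It is finite, since $|h_j|\le Cj$.

\smallskip\noindent\textbf{Step 1.}
Run two copies of the chain until both matrices satisfy the bound defining $\mathcal C$. By \eqref{drift}, until then $\log(\mathcal V(x)+\mathcal V(x'))$ has drift at most $-\delta$. So the mean waiting time is at most $C\log(2\|x\|\|x'\|)$. By Lemma \ref{basic}(i),
\begin{equation}\label{coup}
|h_n(x,\xi)-h_n(x',\xi')|\le D_n+C\log(2\|x\|\|x'\|).
\end{equation}

\smallskip\noindent\textbf{Step 2.}
Call $(x,\xi)$ \emph{generic} if $\tr(x^{-1}\xi)\neq0$ and, when $k\geq2$, $\xi\notin\R x$. The maps $M_{\hat Q}$ preserve genericity, since they are homogeneous diffeomorphisms and multiply the determinant by a constant.

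Let $(x,\xi)$ be the state just before the map $M_V$ of some step. Put $L=\xi x^{-1}$, so that $L+L^\top\neq0$. The matrix $y=x\hat Vx$ has a positive continuous density, its variation is $\dot y=Ly+yL^\top$, and the step ends at $(\e+y)^{1/2}$. The resulting state is generic unless
$$\tr\big(Ly(\e+y)^{-1}\big)=0,\qquad\text{or}\qquad k\geq2\ \text{ and }\ \dot y\in\R(\e+y).$$
Neither of these analytic conditions holds identically. For the second, compare $y$ and $2y$ for non-scalar $y$. Thus the state is almost surely generic after one step. By compactness of $\mathcal C$, there is a compact set $\mathcal C'$ of generic states with the following property. From any point of $\mathcal C$, the state just before the map $M_V$ of the second step lies in $\mathcal C'$ with probability at least $1/2$.

\smallskip\noindent\textbf{Step 3.}
For $(x,\xi)\in\mathcal C'$, the law of $y$ dominates a fixed multiple of the uniform law on $\{\e\le y\le2\e\}$. This uniform law and the functions $h_j$ are rotation invariant. So, when integrating $h_j$ against it, we may replace $L$ by $\sO^\top L\sO$ and average over $\sO\in SO(k)$.

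For $k\geq2$, the traceless symmetric matrices form an irreducible $SO(k)$-module which occurs once in the space of all matrices. By genericity, $L$ has a nonzero component in it, so the span of the matrices $\sO^\top L\sO$ contains it. The map $L\mapsto Ly+yL^\top$ sends this module onto $\{v=v^\top:\tr(y^{-1}v)=0\}$. Since also $\tr L\neq0$, the matrices
$$v_\sO=\sO^\top L\sO y+y\sO^\top L^\top\sO$$
span all symmetric matrices. This is also true for $k=1$. Consequently, for every linear map $\mathcal A$,
$$\int\log|\mathcal Av_\sO|\,d\sO\geq\log\max_\sO|\mathcal Av_\sO|-C\geq\log\|\mathcal A\|-C.$$
The first inequality follows from Mahler's inequality: in Euler angles, $\mathcal Av_\sO$ is a trigonometric polynomial of bounded degree and the Haar measure has a bounded density. The second follows from compactness.

Hence, from any point of $\mathcal C$, the law of the state after two steps has a component of a fixed mass $\delta\le1/2$ on which the mean of $h_j$ is within $C$ of
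$$\E\log\|\D g_j((\e+y)^{1/2})\|,$$
where $y$ is uniform and independent of $g_j$. This number does not depend on the starting point. Comparing the remaining components by \eqref{coup}, we get $D_n\le(1-\delta)D_n+C$. So $D_n\le C$.

Now \eqref{coup}, Lemma \ref{basic}(ii) and the Markov property give $|h_{n+j}-h_n-h_j|\le C$ at the point $(\e,\e)$. Thus $|h_n(\e,\e)-n\gamma_*|\le C$ for some $\gamma_*$. We conclude by \eqref{coup} and $|h_n|\le Cn$.
\end{proof}

We do not need to know the sign of $\gamma_*$. Put
$$R^*=R\ \text{ if }\gamma_*\geq0,\qquad R^*=A\ \text{ if }\gamma_*<0.$$
In both cases, \eqref{ab} and Lemma \ref{osc} give
\begin{equation}\label{low}
\bE\big(\log\rho_n\mid(\sy_j,\sv_j)_{j\le n}\big)\geq H_n+\log R^*-C\log(2w)\qquad(\kappa=0).
\end{equation}

\begin{proposition}\label{mom}
For each sufficiently small $p>0$ there is $\Lambda\geq1$ such that, for all sufficiently small $\kappa>0$ and all invariant $\nu$,
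\begin{align}
\nu(B^p)&=O(c^\kappa)\qquad\text{if }\gamma_*<0,\label{m1}\\
\nu(R^pw^t)&\le\Lambda\,\nu(R^*\geq1/\Lambda,\ w\le\Lambda)+O(c^\kappa).\label{m2}
\end{align}
\end{proposition}

\begin{proof}
\textbf{Step 1.}
Suppose that $\gamma_*<0$. By parts (i) and (iii) of Lemma \ref{basic},
$$-\log|u_n|_*\le C\log(1+\theta)+\log\Xi_n+C\min(\log\|x\|,\log\bW_n).$$
For large $q$, this and \eqref{ab} give $B_nw_n^q\le e^\Delta Bw^q$, where
\begin{multline*}
\Delta=\log\frac{|\D g_n(x)\beta|}{|\beta|}+\frac{S_n+\log I_n}2+\log\Xi_n+C\min(\log\|x\|,\log\bW_n)\\
+q\log\frac{\|x_n\|}{\|x\|}+q\log(1+\sv_n).
\end{multline*}
Indeed, all powers of $1+\theta$ are absorbed by $w^q$. Let $\ell=\min(n,\log\|x\|)$. Lemma \ref{basic}(ii) gives $\bE\log(\|x_n\|/\|x\|)\le C-\delta\ell$. So for $\kappa=0$, by Lemma \ref{osc} and \eqref{walk},
$$\bE\Delta\le n\gamma_*+C\sqrt n+Cq+(C-\delta q)\ell.$$
Fix $q$, and then $n$, so that $\bE\Delta\le-2$. By Lemma \ref{basic}, $|\Delta|$ has an exponential moment bounded uniformly in the initial state and in $\kappa$. By (P2), $\bE\Delta\le-1$ for small $\kappa$. Hence $\bE e^{p\Delta}\le1-p/2$ for small $p\le t/q$. By (P1),
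$$\nu(B^pw^{qp})\le(1-p/2)\,\nu(B^pw^{qp})+O(c^\kappa),$$
which proves \eqref{m1}.

\smallskip\noindent\textbf{Step 2.}
By Lemma \ref{basic} and the Cauchy--Schwarz inequality,
$$\bE R_n^pw_n^t\le CR^p(1+\theta)^{Cp}\big(\E\bW_n^{2Cp}\big)^{1/2}(1+\mu^{nt}\|x\|^t).$$
Choose $n$ large and then $p$ small. The right-hand side is then at most $\frac14R^pw^t+CR^pw^{t/2}$. By (P1), there is $\Lambda_1\geq1$ such that
\begin{equation}\label{m3}
\nu(R^pw^t)\le\Lambda_1\,\nu(R^p;\ w\le\Lambda_1)+O(c^\kappa).
\end{equation}

\smallskip\noindent\textbf{Step 3.}
Suppose that $w\le\Lambda_1$ and $R^*\geq R/2>0$. For $\kappa=0$, \eqref{low}, Jensen's inequality and \eqref{walk} give $\bE(\rho_n/R)^p\geq\delta e^{p\sqrt n}$ for large $n$. Fix $n$ so that this exceeds $4\Lambda_1$. We have $R_n=\rho_n/|u_n|_*$. By Lemma \ref{basic}(i), $|u_n|_*\to1$ in probability as $R\to0$, and $(R_n/R)^p$ and $(\rho_n/R)^p$ are bounded in $L^2$, all uniformly in the initial state. Using (P2), we find $\eta>0$ such that, for small $\kappa$,
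$$\bE R_n^p\geq2\Lambda_1R^p\quad\text{on}\quad\mathcal U=\{w\le\Lambda_1,\ R^*\geq R/2,\ R\le\eta\}.$$
By (P1), $\Lambda_1\nu(R^p;\mathcal U)\le\frac12\nu(R^p)+O(c^\kappa)$. So the contribution of $\mathcal U$ to \eqref{m3} is absorbed by the left-hand side.

If $R^*<R/2$, then $\gamma_*<0$ and $R<2B$, so this set contributes $O(c^\kappa)$ by \eqref{m1}. On the rest of $\{w\le\Lambda_1\}$ we have $R^*\geq\eta/2$. This proves \eqref{m2}.
\end{proof}

The last estimate explains why $R$ is not too small. The coordinate $d$ performs a random walk driven by $\omega$. While the top eigenvalue descends from its typical size, this walk has time to become large.

\begin{proposition}\label{shear}
Let $p>0$ be sufficiently small, and then let $\kappa>0$ be sufficiently small. Then
$$\lim_{c\to0}\ \inf_{\nu\ \mathrm{invariant}}c^{-\kappa}\nu(R^pw^t)=\infty.$$
\end{proposition}

\begin{proof}
Put $z=\varepsilon^2$ and $\bar d=d/|u|_*$, so that $z\bar d^2\le R^2$. We measure distances in the coordinates $(\log z,\operatorname{arsinh}\bar d)$. Let $\eta,\eta'$ be the components of the two vectors $\zeta$ of a step along $\omega/|\omega|$, or along any unit vector if $\omega=0$. Let $m=\sy_1/\sv_1$, $J=1+c/(\sy_1z)$ and $T=wW$.

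By Lemmas \ref{approx}(i) and \ref{basic}(i), a true step sends $(z,\bar d)$ to a point within distance $(R+\varepsilon)T^C$ of
\begin{equation}\label{mid}
\big(mzJ,\ (\bar d+\eta)/J+\eta'\big),
\end{equation}
whenever this bound is at most $1$. The point \eqref{mid} is within distance $2(J-1)(1+|\eta'|)$ of
\begin{equation}\label{free}
(mz,\ \bar d+\eta+\eta').
\end{equation}
The law of $(m,\eta+\eta')$ does not depend on the state. Let $\Pi$ be the Markov kernel defined by \eqref{free}. Conditionally on the variables $\sigma$ and $\hat Q$, its first $j$ steps add to $\bar d$ a centered Gaussian variable. The variance $\Sigma_j$ of this variable is a sum of $j$ positive i.i.d.\ terms.

Fix $z_*\le1/6$ and a smooth $\varphi$ with $1_{[1,2]}\le\varphi\le1_{[1/2,3]}$. For $\psi=\varphi(z/z_*)e^{-z_*\bar d^2/2}$ we have
\begin{equation}\label{Pi}
\Pi^j\psi=\E\left[\frac{\varphi(ze^{S_j}/z_*)}{\sqrt{1+z_*\Sigma_j}}\exp\Big(-\frac{z_*\bar d^2}{2(1+z_*\Sigma_j)}\Big)\right].
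\end{equation}
Let $\Phi=\sum_{j=0}^{n-1}\Pi^j\psi$. In our coordinates, $\Phi$ and its gradient are bounded by
$$C\sum_{j<n}\Pr\big(1/2\le ze^{S_j}/z_*\le3\big)\le\min\big(C_\kappa,\ C_{n,z_*}z^{2\kappa}\big).$$
The first bound holds because $S_j$ has negative drift, and the second because $\E m^{2\kappa}<\infty$.

By the first bound, replacing a true step by \eqref{mid} changes the mean of $\Phi$ by at most
$$C_\kappa\E\min(1,(R+\varepsilon)T^C)\le C_\kappa(R^p+\varepsilon^p)w^t.$$
By the second bound, replacing \eqref{mid} by \eqref{free} changes $\Phi$ by at most
$$C_{n,z_*}(mzJ)^{2\kappa}\big((J-1)(1+|\eta'|)\big)^{2\kappa}\le C_{n,z_*}(cT^C)^{2\kappa}.$$
Since $\nu$ is invariant, Lemma \ref{eig}(ii) now gives
\begin{equation}\label{s1}
\nu(\psi)-\nu(\Pi^n\psi)=\nu(\Phi-\Pi\Phi)\le C_\kappa\big(\nu(R^pw^t)+c^\kappa\big)+C_{\kappa,n,z_*}c^{2\kappa}.
\end{equation}
On the other hand, $\psi\geq1-R^2$ when $z_*\le z\le2z_*$. So for $c\le z_*$, Lemma \ref{eig}(i) and \eqref{Pi} give
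$$\nu(\psi)\geq\delta_\kappa c^\kappa z_*^{-\kappa}-\nu(R^2),\qquad\nu(\Pi^n\psi)\le C_\kappa c^\kappa z_*^{-\kappa}\,\E\frac{e^{\kappa S_n}}{\sqrt{1+z_*\Sigma_n}}.$$
Since $\sy_1\sim\G(a-\kappa)$ and $\sv_1\sim\G(a)$, we have $\E m^\kappa=1$. Thus $e^{\kappa S_n}$ is the density of another i.i.d.\ law of the steps, under which $\Sigma_n\to\infty$. So the last expectation tends to $0$.

Divide \eqref{s1} by $c^\kappa$, let $c\to0$, and then let $n\to\infty$. We obtain
$$\delta_\kappa z_*^{-\kappa}\le C_\kappa\Big(1+\liminf_{c\to0}\inf_\nu c^{-\kappa}\nu(R^pw^t)\Big).$$
It remains to let $z_*\to0$.
\end{proof}

\section{Divergence of the HV continued fraction}\label{sec5}

We can now show that Proposition \ref{conv} does not extend to all $c$ in any dimension $r\geq2$.

\begin{theorem}\label{main}
Let $r\geq2$ and $a>(r-1)/2$. There is $\kappa_0=\kappa_0(r,a)>0$ with the following property. For every $b$ with
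$$\frac{r-1}2-\kappa_0<b<\frac{r-1}2$$
there is $c_0=c_0(r,a,b)>0$ such that, for all $0<c<c_0$:
\begin{enumerate}
\item[(i)] the top Lyapunov exponent $\lim_n\frac1n\int\E\log\|\D G_n(s)\|\,\pi(ds)$ is positive;
\item[(ii)] the continued fraction \eqref{cf} has no value;
\item[(iii)] its convergents $K_n$ do not converge in probability, and they diverge almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
It is enough to show that $\gamma(\nu)>0$ for every invariant $\nu$. Indeed, the exponent in (i) is at least $\gamma(\nu)$, while (ii) and (iii) then follow from Lemma \ref{crit} and the remarks after the definition of a value.

Fix a small $p\le t/2$ for which Propositions \ref{mom} and \ref{shear} hold. For a large integer $N$, let
$$\mathcal S=\{R^*\geq N^{-1/p},\ w\le N^{1/p}\}.$$
The constants $C,\delta$ below may depend on $p$, but not on $N$.

\smallskip\noindent\textbf{Step 1.}
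Suppose that the initial state is in $\mathcal S$. By Lemma \ref{basic}(iii), for $n\geq2$ the reduced chain satisfies
$$\log|u_n|_*\geq\max(\log\rho_n,\log|\omega_n|)\geq\log^+\rho_n-C\log w-\log\Xi_n.$$
For $\kappa=0$, \eqref{low} and Jensen's inequality give $\bE\log^+\rho_n\geq\E(H_n-C\log N)^+$. We use \eqref{walk}, and Lemma \ref{basic}(i) for $n=1$, to get for large $N$
\begin{equation}\label{gain}
\bE\log|u_n|_*\geq\begin{cases}-C\log N,&1\le n\le N,\\ \delta\sqrt N,&N<n\le2N.\end{cases}
\end{equation}
By (P2), this remains true, with $2C$ and $\delta/2$, for $\kappa$ small enough depending on $N$.

\smallskip\noindent\textbf{Step 2.}
For any initial state, Lemma \ref{basic}(i) gives $\log|u_1|_*\geq-C\min(1,RT_1^C)\log T_1$. As $p$ is small,
$$\bE\log|u_1|_*\geq-CR^{2p}w^{t/2}.$$
Suppose that the state is not in $\mathcal S$. If $w>N^{1/p}$ or $R<2N^{-1/p}$, then $R^pw^{-t/2}\le2/N$. Otherwise $\gamma_*<0$, $B\geq N^{-1/p}$ and $w\le N^{1/p}$. So, outside $\mathcal S$,
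\begin{equation}\label{loss}
\bE\log|u_1|_*\geq-\frac CNR^pw^t-C_NB^p\,1_{\{\gamma_*<0\}}.
\end{equation}

\smallskip\noindent\textbf{Step 3.}
Start the true chain from an invariant law $\nu$, so that $2N\gamma(\nu)=\E\log|u_{2N}|_*$. Let $\tau\geq0$ be its first time in $\mathcal S$. By stationarity,
$$\Pr(N\le\tau<2N)\le\Pr(\tau<N),\qquad\nu(\mathcal S)\le\Pr(\tau<N).$$
Use \eqref{loss} for each step that starts before time $\min(\tau,2N)$. If $\tau<2N$, use the Markov property and \eqref{gain} for the remaining $2N-\tau$ steps. At each fixed time the state has law $\nu$. So, by (P1) and \eqref{m1}, the errors from passing to the reduced chain and the terms with $B^p$ add up to $O(c^\kappa)$. For large $N$ we obtain
$$2N\gamma(\nu)\geq\big(\delta\sqrt N-C\log N\big)\nu(\mathcal S)-C\nu(R^pw^t)-O(c^\kappa).$$
If $N^{1/p}\geq\Lambda$, then \eqref{m2} gives $\nu(\mathcal S)\geq\Lambda^{-1}\nu(R^pw^t)-O(c^\kappa)$. Fix $N$ so large that also $\delta\sqrt N-C\log N\geq\Lambda(C+1)$. Then fix $\kappa_0$ so that the finitely many smallness conditions on $\kappa$ hold for $0<\kappa<\kappa_0$. For such $\kappa$,
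$$2N\gamma(\nu)\geq\nu(R^pw^t)-O(c^\kappa).$$
By Proposition \ref{shear}, the right-hand side is positive for all invariant $\nu$ once $c$ is small enough.
\end{proof}

\section{Concluding remarks}\label{sec6}

The recursion studied here is the Gibbs sampler for the bi-Wishart density
$$(\det x)^{a-\frac{r+1}2}(\det y)^{a+b-\frac{r+1}2}e^{-c\tr(x+y+xy)}$$
from \cite[Section 6]{KP}, with the Wishart updates computed through symmetric square roots. This sampler is uniformly ergodic for all parameters. In the range of Theorem \ref{main}, the proof of Lemma \ref{crit} shows that the distance between two stationary runs, started independently and driven by the same noise, does not tend to zero in probability.

For $r,a,b$ as in Theorem \ref{main}, the fraction converges for large $c$ and diverges for small $c$. We do not know whether a single critical value of $c$ separates the two regimes, and our proof gives no explicit values of $\kappa_0$ and $c_0$. It would also be interesting to find all $b$ for which divergence occurs. In particular, for $r\geq2$ we leave open the case of identically distributed numerators, $b=0$, when $c$ is below the bound of Proposition \ref{conv}.

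\end{document}
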